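# When Subsampling Pays: The Cost of Stochastic Gradient Langevin Dynamics under Optimal Schedules

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic gradient Langevin dynamics (SGLD) was designed to make posterior sampling cheap on large datasets. Existing theory suggests that it fails to do so: without control variates, minibatch noise forces steps so small that the savings disappear. We show that this conclusion depends on the schedule, and we determine the cost of the best schedule. Consider a posterior on $\mathbb R^d$ with $N$ observations, condition number $\kappa$, a stable Hessian, and normalized third derivative $\rho$, where typically $\rho\asymp N^{-1/2}$ for fixed $d$. With constant step and batch sizes, total variation error $\varepsilon$ costs $\Omega(N\kappa\sqrt d/\varepsilon)$ gradient evaluations. With a batch size that grows toward the end of the run, the same update costs
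$$O\big(N(\sqrt d\log^2\kappa+\rho\kappa d)/\varepsilon\big),$$
plus a term independent of $N$. On large datasets, the number of epochs thus drops from linear to **polylogarithmic** in $\kappa$. We also prove a **lower bound for all deterministic schedules** with steps in the stable range. It matches both terms up to logarithmic factors in the large-sample regime. A localized version of the upper bound covers Bayesian logistic regression.

## 1 Introduction

Each step of Langevin Monte Carlo (LMC) reads the whole dataset, and the number of steps grows with the condition number $\kappa$ of the posterior. SGLD (Welling and Teh, 2011) replaces the full gradient by a minibatch estimate and is the basic sampler for large-scale Bayesian learning.

However, cheaper steps need not give a cheaper sample. Nagapetyan et al. (2017) showed that, with a constant step size, a prescribed accuracy costs about the same at every batch size. Brosse et al. (2018) showed that at the usual step sizes SGLD behaves like SGD and misses the posterior. The standard remedies modify the algorithm by adding control variates or a preconditioner. This leaves a basic question open: can subsampling alone reduce the cost of Langevin sampling, and by how much?

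We answer this question when the gradient noise is dominated by the curvature, as it is in regular statistical models. Our contributions are the following.

- **An error law for SGLD.** We bound the total variation distance between SGLD and LMC by a convolution of the inverse batch size with an explicit kernel (Theorem 3.1). The bound is non-asymptotic and applies to non-Gaussian targets.

- **Polylogarithmically many epochs.** Optimizing this bound replaces the factor $\kappa$ in the number of epochs by $\log^2\kappa$ once $N$ is large (Theorem 3.2). The sampler stores no gradients and computes no Hessian. Theorem 5.1 gives the same conclusion under local assumptions.

- **Matching lower bounds.** Constant and polynomially decaying steps cannot achieve this saving. No schedule removes the logarithm, and none avoids a second term caused by non-Gaussianity (Theorem 3.3). For $\rho=N^{-1/2}$ and large $N$, the optimal cost is
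$$\widetilde\Theta\big((N\sqrt d+\sqrt N\,\kappa d)/\varepsilon\big).$$

### 1.1 Related Work

**The cost of SGLD.** Teh et al. (2016) and Vollmer et al. (2016) analyze the bias and variance of SGLD. Non-asymptotic guarantees appear in Dalalyan and Karagulyan (2019), Durmus et al. (2019) and Das et al. (2023). Computational cost is the subject of Nagapetyan et al. (2017) and Majka et al. (2026). Negrea et al. (2022) relate the mixing time in epochs to the condition number through a large-sample limit. Johndrow et al. (2020) give general obstructions to savings in $N$, which are consistent with our saving in $\kappa$. To our knowledge, earlier total variation guarantees for unmodified SGLD all have a leading cost of order at least $N\kappa$ in our setting.

**Modified samplers.** Control variates (Chatterji et al., 2018; Baker et al., 2019; Lee et al., 2021) and preconditioning (Ahn et al., 2012) change the update. Variance-reduced samplers can have a better dependence on $d$ and $\varepsilon$ than ours. Our results concern the original update, and our lower bound shows that this remaining difference is unavoidable for it.

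**Batch size scheduling in optimization.** For least-squares SGD, Li et al. (2025) express the loss through a forgetting kernel. Wang et al. (2026) show that the optimal batch size follows the square root of that kernel, and that a late increase in batch size recovers the large-batch loss; see also Chen et al. (2026). The allocation step in our proof of Theorem 3.2 is the Cauchy–Schwarz argument of Wang et al. Our main task is to obtain a kernel for the total variation error of a nonlinear chain. For this we combine the weak-error telescoping of Talay and Tubaro (1990) with a discrete form of the derivative formulae of Elworthy and Li (1994).

## 2 Preliminaries

**Notation.** The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants, and $c,C$ denote positive absolute constants. A tilde, as in $\widetilde O$, hides logarithmic factors. We write $\|v\|_H^2=v^\top Hv$. The total variation distance $\mathrm{TV}$ is applied to random vectors through their laws.

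### 2.1 Finite-Sum Posteriors

The target is $\pi\propto e^{-f}$ on $\mathbb R^d$, where $f=\sum_{i=1}^Nf_i\in C^3$ has minimizer $\theta^\star$. The single-sample gradient errors are $\xi_i(\theta)=N\nabla f_i(\theta)-\nabla f(\theta)$. They sum to zero. Given $0<m\le L$, set
$$\kappa=L/m,\qquad \ell=\log(e\kappa),\qquad \gamma=c_0/\ell,$$
where $c_0\le1/13$ is a small absolute constant fixed in Lemma A.1.

**Assumption 2.1.** There are a symmetric matrix $H$ with $mI\preceq H\preceq LI$ and numbers $\rho\ge0$, $\Lambda\ge1$ such that, for all $\theta$ and $v$:

- **(Stability)** $\|H^{-1/2}\nabla^2f(\theta)H^{-1/2}-I\|\le\gamma$.
- **(Third derivative)** $\|\nabla^3f(\theta)[v,v]\|_{H^{-1}}\le\rho\|v\|_H^2$.
- **(Information)** $\frac1N\sum_i\xi_i(\theta)\xi_i(\theta)^\top\preceq\Lambda NH$.

The information condition is a one-sided form of the Fisher identity, which equates the covariance of the score with the expected Hessian. The parameter $\rho$ measures non-Gaussianity. Multiplying a fixed potential by $N$ multiplies $\rho$ by $N^{-1/2}$. Section 5 removes the global stability requirement.

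### 2.2 SGLD and Its Cost

A **schedule** is a deterministic sequence $(\eta_k,B_k)_{k=1}^K$ with $0<\eta_k\le1/L$ and integers $B_k\ge1$. At step $k$, SGLD draws a multiset $S_k$ of $B_k$ independent uniform indices and sets
$$\theta_k=\theta_{k-1}-\eta_k\big(\nabla f(\theta_{k-1})+\zeta_k\big)+\sqrt{2\eta_k}\,Z_k,\qquad \zeta_k=\frac1{B_k}\sum_{i\in S_k}\xi_i(\theta_{k-1}).$$
The $Z_k$ are independent standard Gaussian vectors. The **cost** is $\mathsf C=\sum_kB_k$, and the number of **epochs** is $\mathsf C/N$. Setting $\zeta_k=0$ gives the LMC iterates $\theta_k^{\rm LMC}$.

## 3 The Cost of SGLD under Optimal Schedules

The question we study is the following.

> *How many gradient evaluations does SGLD need to reach total variation error $\varepsilon$ when its schedule is chosen optimally?*

### 3.1 An Error Law for Arbitrary Batch Size Schedules

Fix a constant step size $\eta$. Define the remaining time and the noise level at step $k$ by
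$$\tau_k=(K-k+1)\eta,\qquad a_k=\Lambda N\eta/B_k.$$
Define the kernels
$$\mathcal K_1(\tau)=\min\Big\{\frac L\tau,\frac1{\tau^2}\Big\}e^{-m\tau/16},\qquad 
\mathcal K(\tau)=\underbrace{\sqrt d\,\mathcal K_1(\tau)}_{\text{excess variance}}+\underbrace{\frac{\rho\operatorname{tr}H}{\tau}\,e^{-m\tau/16}}_{\text{noise-induced drift}}.$$

**Theorem 3.1 (Error law).** *Let Assumption 2.1 hold. Suppose that $\eta\le1/(2Ld^{3/2})$ and $\delta:=\max_ka_k\sqrt{d\,\mathcal K_1(\tau_k)}\le1$. Then, for any common initial law,*
$$\mathrm{TV}\big(\theta_K,\theta_K^{\rm LMC}\big)\lesssim\sum_{k=1}^K\eta\,a_k\,\mathcal K(\tau_k)+\delta^{3/2}.$$

**Why the kernel decays quickly.** A direction of curvature $h$ receives minibatch noise of variance proportional to $h$. Its posterior variance is $1/h$, and it forgets at rate $h$. After time $\tau$, the relative error in its variance is proportional to $h^2e^{-2h\tau}\lesssim\tau^{-2}$, whatever the value of $h$. Analyses that use only the total noise variance and the slowest contraction rate lose this cancellation.

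### 3.2 A Schedule with Polylogarithmically Many Epochs

**Theorem 3.2 (Upper bound).** *Let Assumption 2.1 hold, let $\varepsilon\le1/2$, and suppose $\mathbb E\|\theta_0-\theta^\star\|_H^2\le D^2$. Put $S=\int_0^\infty\sqrt{\mathcal K(\tau)}\,d\tau$ and choose*
$$\eta=\frac{\min\{\varepsilon^2/d,\ d^{-3/2}\}}{2L},\qquad K=\Big\lceil\frac4{m\eta}\log\frac{D+\sqrt d}\varepsilon\Big\rceil,\qquad B_k=\Big\lceil\frac{\Lambda N\eta S}\varepsilon\sqrt{\mathcal K(\tau_k)}\Big\rceil.$$
*Then $\mathrm{TV}(\theta_K,\pi)\lesssim\varepsilon$, and*
$$\mathsf C\lesssim\frac{\Lambda N}\varepsilon\Big(\sqrt d\,\ell^2+\frac{\rho\operatorname{tr}H}m\Big)+\kappa\Big(\frac d{\varepsilon^2}+d^{3/2}\Big)\log\frac{D+\sqrt d}\varepsilon.\tag{1}$$

The theorem remains true with any upper bound on $\operatorname{tr}H$, such as $dL$, in place of $\operatorname{tr}H$. The schedule therefore requires no knowledge of the matrix $H$.

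**The shape of the schedule.** When $\rho$ is negligible, $B_k\asymp1/\tau_k$ up to normalization and rounding for $1/L\le\tau_k\le1/m$. Each halving of the remaining time then receives about the same number of samples. The early phase mixes the flat directions at low cost, while the stiff directions are far too dispersed. The short final phases correct the stiff directions, one scale at a time.

### 3.3 Lower Bounds for All Schedules

Fix $(N,d,m,L,\rho)$. Call a schedule **$\varepsilon$-accurate** if $\mathrm{TV}(\theta_K,\pi)\le\varepsilon$ for every finite sum satisfying Assumption 2.1 with $\Lambda=1$, and for every initial law with $\mathbb E\|\theta_0-\theta^\star\|_H^2\le d$.

**Theorem 3.3 (Lower bounds).** *There is an absolute constant $\varepsilon_0>0$ with the following property. Let $\varepsilon\le\varepsilon_0$, $\kappa\ge16$ and $d\ge2$, and let $N>d$ be a power of two. Every $\varepsilon$-accurate schedule satisfies:*

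- **(a) Any schedule.** $\mathsf C\gtrsim N\sqrt d\,\ell/\varepsilon$.
- **(b) Non-Gaussian targets.** *If $\rho\le\min\{\varepsilon/d,\gamma^2\}$, then $\mathsf C\gtrsim N\rho\kappa d/\varepsilon$.*
- **(c) Classical schedules.** *If $B_k$ is constant and $\eta_k\propto(k+k_0)^{-p}$ with $k_0\ge0$ and $p\in[0,1]$, then*
$$\mathsf C\gtrsim\frac{N\kappa\sqrt d}{\varepsilon\log(eK)}.$$
*For $p=0$ the logarithm can be dropped.*

**The optimal cost.** Suppose $N^{-1/2}\le\rho\le\min\{\varepsilon/d,\gamma^2\}$. Then $N\rho\ge d/\varepsilon$, so the last term of (1) is at most $N\rho\kappa d/\varepsilon$ up to a logarithm. Theorems 3.2 and 3.3 show that the least cost of an $\varepsilon$-accurate schedule is
$$\widetilde\Theta\Big(\frac N\varepsilon\big(\sqrt d+\rho\kappa d\big)\Big).$$

**What subsampling saves.** The proof of Lemma A.3 also shows that LMC with steps at most $1/L$ needs at least $2\kappa$ epochs. For fixed $d$ and $\varepsilon$, with $\rho=N^{-1/2}$, scheduled SGLD is thus cheaper than both LMC and classical SGLD by a factor $\min\{\kappa,\sqrt N\}$, up to logarithms.

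## 4 Noise-Induced Drift: The Limit of Scheduling

The second term of the optimal cost has a simple origin. We describe it informally here and prove it in Appendix A.4.

Take one flat coordinate $u$ and $d-1$ stiff coordinates $z$, each normalized to have unit posterior variance. Couple them through a term of the form $\rho u\|z\|^2$. At noise level $a$, minibatching inflates $\|z\|^2$ by about $aLd$. This inflation disappears quickly once the batch size grows. While it lasts, however, it shifts $u$ by about $\rho aLd$, and the shift persists for a time $1/m$.

Accuracy therefore requires $a\lesssim\varepsilon/(\rho Ld)$ during most of the last $1/m$ units of time. This costs $N/(am)\gtrsim N\rho\kappa d/\varepsilon$ samples. The same drift acts as an implicit regularizer for SGD with label noise (Blanc et al., 2020). In sampling it is a bias that a short final phase cannot remove.

## 5 Application to Bayesian Logistic Regression

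Most models satisfy Assumption 2.1 only near the mode. This is enough.

**Theorem 5.1 (Local assumptions).** *There are absolute constants $c_1,C_1>0$ such that the following holds. Let $f\in C^3$ be convex, with $H=\nabla^2f(\theta^\star)$ and $mI\preceq H\preceq LI$. Let $\rho>0$ and $r=c_1\gamma/\rho$. Assume that the third-derivative and information conditions hold whenever $\|\theta-\theta^\star\|_H\le2r$.*

*Take the schedule of Theorem 3.2 with $D=r$, put $\lambda=\log(2K/\varepsilon)$, and raise every batch size to at least $\lceil C_1\Lambda N\eta\lambda\operatorname{tr}(H)/r\rceil$. If $r\ge C_1\sqrt{d+\lambda}$ and $\|\theta_0-\theta^\star\|_H\le r/8$, then $\mathrm{TV}(\theta_K,\pi)\lesssim\varepsilon$. The cost satisfies (1) with the additional term*
$$\Lambda N\,\frac{\rho\operatorname{tr}H}m\,\ell\lambda\log\frac r\varepsilon.$$

**Verifying the assumptions.** Let $f_i(\theta)=l(y_i\langle x_i,\theta\rangle)+f_{\rm prior}(\theta)/N$, where $l(t)=\log(1+e^{-t})$, $y_i=\pm1$, and $f_{\rm prior}$ is a convex quadratic. Since $|l'|\le1$, the information condition holds whenever $\sum_ix_ix_i^\top\preceq\Lambda H$.

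Put $\rho_0=\max_i\|x_i\|_{H^{-1}}$. Since $|l'''|\le l''$, each weight $l''(y_i\langle x_i,\theta\rangle)$ changes by a factor of at most $e$ on $\|\theta-\theta^\star\|_H\le1/\rho_0$. On that set,
$$|\nabla^3f(\theta)[v,v,w]|\le e\rho_0\|w\|_H\|v\|_H^2,$$
so we may take $\rho=e\rho_0$.

**The resulting cost.** Suppose that the margins $|\langle x_i,\theta^\star\rangle|$ are bounded and that the leverage scores of the design are $O(d/N)$. Then $\Lambda=O(1)$ and $\rho=O(\sqrt{d/N})$, however ill-conditioned the design is. Theorem 5.1 applies once $N\ge\widetilde\Omega(d^2)$ and gives
$$\mathsf C=\widetilde O\Big(\frac{N\sqrt d+\sqrt{Nd}\,\operatorname{tr}(H)/m}\varepsilon+\frac{\kappa d}{\varepsilon^2}+\kappa d^{3/2}\Big).$$
The requirement on $N$ involves $\varepsilon$ only through logarithms. The target accuracy can therefore be far finer than that of a Gaussian approximation.

## 6 Conclusion

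Subsampling alone can reduce the cost of Langevin sampling substantially. On large datasets, a growing batch size makes the number of epochs polylogarithmic in the condition number. Noise-induced drift limits the saving, and the two effects together determine the optimal cost up to logarithmic factors.

Three questions remain. The leading terms of our bounds differ by one factor of $\log\kappa$. The drift lower bound is proved only for $\rho d\le\varepsilon$, although the upper bound holds at every accuracy. Finally, we treat deterministic schedules and independently sampled indices, so adaptive schedules and random reshuffling are not covered.

# Appendix

## A Proofs

### A.1 Proof of Theorem 3.1 (Error Law)

Throughout this subsection, $\eta\le1/(2L)$ and $P=I-\eta H$. We first show that stiff directions are forgotten quickly even when the Hessian varies along the path.

**Lemma A.1 (Smoothing).** *Let $A_j=H+H^{1/2}E_jH^{1/2}$, with $E_j$ symmetric and $\|E_j\|\le\gamma$. Let $J=(I-\eta A_{n-1})\cdots(I-\eta A_0)$ for some $n\ge0$. If $c_0$ is small enough, then*
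$$\|J\|\le e^{-m\eta n/2},\qquad \|H^{1/2}J\|+\|JH^{1/2}\|\lesssim\frac{e^{-m\eta n/4}}{\sqrt{\eta(n+1)}},\qquad \gamma\sum_{i\ge0}\|\eta HP^i\|\le\frac12.$$

*Proof.* The first bound follows from $(\eta m/2)I\preceq\eta A_j\preceq I$.

Put $p_i=\min\{\eta L,(i+1)^{-1}\}e^{-m\eta i/4}$. For $x\in[\eta m,\eta L]$ we have $(1-x)^i\le e^{-xi/2}e^{-m\eta i/2}$. Hence
$$\|\eta HP^i\|\lesssim p_ie^{-m\eta i/4},\qquad \|H^{1/2}P^n\|\lesssim\frac{e^{-m\eta n/2}}{\sqrt{\eta(n+1)}}.$$
Splitting the sum at $1/(\eta L)$ and $1/(\eta m)$ gives $\sum_ip_i\lesssim\ell$. This proves the third bound.

Now let $r_{j+1}=(I-\eta A_j)r_j$ and $w_j=H^{1/2}r_j$. Then
$$w_n=H^{1/2}P^nr_0-\sum_{j<n}\eta HP^{n-1-j}E_jw_j.$$
The quantities $W_j=\sqrt{\eta(j+1)}\,e^{m\eta j/4}\|w_j\|$ therefore satisfy
$$W_n\lesssim\|r_0\|+\gamma\sum_{j<n}p_{n-1-j}\sqrt{\frac{n+1}{j+1}}\,W_j.$$
In this sum, the coefficients with $j+1\ge(n+1)/2$ add up to $O(\ell)$. The others have $p_{n-1-j}\le2/(n+1)$ and add up to $O(1)$. So $W_n\le C\|r_0\|+Cc_0\max_{j<n}W_j$. If $Cc_0\le1/2$, induction gives $W_n\le2C\|r_0\|$, which bounds $\|H^{1/2}J\|$. The same argument applies to $J^\top$, which is a product of the same form. ∎

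Fix a function $\varphi\in C^1$ with bounded gradient and $|\varphi|\le1$. For $y\in\mathbb R^d$, define
$$X_1=y+\sqrt{2\eta}Z_1,\qquad X_{j+1}=X_j-\eta\nabla f(X_j)+\sqrt{2\eta}Z_{j+1},\qquad u_n(y)=\mathbb E\varphi(X_n).$$

**Lemma A.2 (Effect of one perturbation).** *Let $\tau=n\eta$. The function $u_n$ has Lipschitz constant $O(e^{-m\tau/4}/\sqrt\tau)$. If $V$ is a centered random vector with $\operatorname{Cov}V\preceq\sigma^2H$, then for every $y$,*
$$|\mathbb Eu_n(y+V)-u_n(y)|\lesssim\sigma^2\mathcal K(\tau)+\mathcal K_1(\tau)^{3/2}\,\mathbb E\|V\|_{H^{-1}}^3.$$

*Proof.* **(I) Pathwise derivatives.** Start the chain from $y+sv$, and put $R_j=\partial_sX_j$ and $Q_j=\partial_s^2X_j$. Then $R_1=v$, $Q_1=0$, and
$$R_{j+1}=(I-\eta\nabla^2f(X_j))R_j,\qquad Q_{j+1}=(I-\eta\nabla^2f(X_j))Q_j-\eta\nabla^3f(X_j)[R_j,R_j].$$
For $n/2<j\le n$, Lemma A.1 gives the deterministic bound
$$\|R_j\|^2\lesssim\min\{L,1/\tau\}\,e^{-m\tau/4}\|v\|_{H^{-1}}^2.\tag{2}$$
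It also gives
$$\|Q_j\|\lesssim\rho\sum_{i<j}\eta\,\frac{e^{-m\eta(j-i)/4}}{\sqrt{\eta(j-i)}}\,\|R_i\|_H^2.$$
For $i\le j/2$, we use $\sum_i\eta\|R_i\|_H^2\le2\|v\|^2$. This follows by summing $\|R_{i+1}\|^2\le\|R_i\|^2-\frac\eta2\|R_i\|_H^2$. For $i>j/2$, we use $\|R_i\|_H^2\lesssim e^{-m\eta j/4}\|v\|^2/(\eta j)$ from Lemma A.1. Together these yield
$$\|Q_j\|\lesssim\rho\|v\|^2e^{-m\tau/16}/\sqrt\tau\qquad(n/2<j\le n).\tag{3}$$

**(II) Integration by parts.** Write each $\sqrt{2\eta}Z_j$ as a sum of six independent terms $\sqrt{\eta/3}\,G_q$, with $G_q$ standard Gaussian. The index $q\in\{1,\dots,6n\}$ belongs to step $j(q)=\lceil q/6\rceil$. For $p=1,2,3$, define the window $I_p=\{(2+p)n+1,\dots,(3+p)n\}$ and the weight
$$M_p=\frac1n\sqrt{\frac3\eta}\sum_{q\in I_p}\langle R_{j(q)},G_q\rangle.$$
All indices in these windows have $j(q)>n/2$.

By the chain rule, $\partial_s\varphi(X_n)=\sqrt{3/\eta}\,\langle\nabla_{G_q}\varphi(X_n),R_{j(q)}\rangle$ for every $q$. Moreover, $R_{j(q)}$ depends only on the noise of steps before $j(q)$. Let $F$ be a square-integrable function of the noise preceding $I_p$. Gaussian integration by parts, averaged over $q\in I_p$, gives
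$$\mathbb E[F\,\partial_s\varphi(X_n)]=\mathbb E[F\varphi(X_n)M_p].\tag{4}$$

Both $M_p$ and $\partial_sM_p$ are martingale sums. By (2) and (3), their second moments conditional on the noise preceding $I_p$ are at most $\alpha^2$ and $\beta^2$ respectively, where
$$\alpha^2=C\mathcal K_1(\tau)\|v\|_{H^{-1}}^2,\qquad\beta=C\rho\|v\|^2e^{-m\tau/16}/\tau.$$

Let $g_p(s)=\mathbb E[\varphi(X_n)M_1\cdots M_p]$, so that $g_0(s)=u_n(y+sv)$. We may differentiate under the expectation because $R_j$ and $Q_j$ are bounded deterministically. Identity (4) gives
$$g_0'=g_1,\qquad|g_1'-g_2|\le\beta,\qquad|g_2'-g_3|\le2\alpha\beta,\qquad|g_p|\le\alpha^p.$$
The Lipschitz claim follows from $|g_0'|\le(\mathbb EM_1^2)^{1/2}$ and $\|R_j\|\le e^{-m\eta(j-1)/2}\|v\|$.

For $s\in[0,1]$, treating $\alpha\ge1$ and $\alpha<1$ separately shows that
$$|g_2(s)-g_2(0)|\le\min\{2\alpha^2,\ \alpha^3+2\alpha\beta\}\le2\alpha^3+2\beta.$$
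Taylor's formula now yields
$$\big|u_n(y+v)-u_n(y)-g_1(0)-\tfrac12g_2(0)\big|\le\alpha^3+\tfrac32\beta.\tag{5}$$

**(III) Averaging over $V$.** At $s=0$ we have $M_p=\langle\mu_p,v\rangle$ for a random vector $\mu_p$ that does not depend on $v$. Its conditional second-moment matrix is at most $C\mathcal K_1(\tau)H^{-1}$.

Take $v=V$, independent of the Gaussian noise, and let $\Sigma=\operatorname{Cov}V$. The term $g_1(0)$ is linear in $V$, so it has mean zero. The term $g_2(0)$ has mean $\mathbb E[\varphi(X_n)\mu_1^\top\Sigma\mu_2]$. Conditioning on the noise preceding $I_2$ gives
$$\mathbb E(\mu_1^\top\Sigma\mu_2)^2\lesssim\mathcal K_1(\tau)^2\operatorname{tr}\big((\Sigma H^{-1})^2\big)\le\mathcal K_1(\tau)^2\sigma^4d.$$
Finally, $\mathbb E\|V\|^2\le\sigma^2\operatorname{tr}H$. Averaging (5) proves the lemma. ∎

*Proof of Theorem 3.1.* Compare the chains that follow SGLD for the first $k$ steps and LMC afterwards. Put $y_k=\theta_{k-1}-\eta\nabla f(\theta_{k-1})$ and $V_k=-\eta\zeta_k$. Telescoping gives
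$$\mathbb E\varphi(\theta_K)-\mathbb E\varphi(\theta_K^{\rm LMC})=\sum_{k=1}^K\mathbb E\big[u_{K-k+1}(y_k+V_k)-u_{K-k+1}(y_k)\big].$$
Given $\theta_{k-1}$, the vector $V_k$ is centered with covariance at most $\eta a_kH$.

The information condition implies $\|\xi_i\|_{H^{-1}}^2\le\Lambda N^2$. Hence $V_k$ is conditionally a sum of independent centered vectors, each of $H^{-1}$-norm at most $a_k$. With $s_k=\eta a_kd$, expanding the second and fourth moments gives
$$\mathbb E\|V_k\|_{H^{-1}}^2\le s_k,\qquad\mathbb E\|V_k\|_{H^{-1}}^4\le3s_k^2+a_k^2s_k.$$
By Cauchy–Schwarz, $\mathbb E\|V_k\|_{H^{-1}}^3\lesssim s_k^{3/2}+a_ks_k$. The two resulting remainders in Lemma A.2 satisfy
$$\mathcal K_1(\tau_k)^{3/2}a_ks_k\le\delta\,\eta a_k\sqrt d\,\mathcal K_1(\tau_k)\le\eta a_k\mathcal K(\tau_k)$$
and
$$\sum_k\big(\mathcal K_1(\tau_k)s_k\big)^{3/2}\le\delta^{3/2}d^{3/4}\sqrt\eta\int_0^\infty\mathcal K_1(\tau)^{3/4}d\tau\le6\delta^{3/2}\sqrt{\eta Ld^{3/2}}\lesssim\delta^{3/2}.$$
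Summing over $k$ and taking the supremum over $\varphi$ completes the proof. ∎

### A.2 Proof of Theorem 3.2 (Upper Bound)

**(I) From SGLD to LMC.** The schedule gives $a_k\le\varepsilon/(S\sqrt{\mathcal K(\tau_k)})$. Since $\mathcal K$ is decreasing, $\sum_k\eta\sqrt{\mathcal K(\tau_k)}\le S$. Therefore
$$\sum_k\eta a_k\mathcal K(\tau_k)\le\varepsilon,\qquad\mathsf C\le K+\Lambda NS^2/\varepsilon.$$
Integrating over $(0,1/L)$ shows that $S\ge d^{1/4}$, so $\delta\le\varepsilon d^{1/4}/S\le\varepsilon$. Theorem 3.1 gives $\mathrm{TV}(\theta_K,\theta_K^{\rm LMC})\lesssim\varepsilon$.

Direct integration gives $\int_0^\infty\sqrt{\mathcal K_1}\lesssim\ell$ and $\int_0^\infty\tau^{-1/2}e^{-m\tau/32}d\tau\lesssim m^{-1/2}$. Thus $S^2\lesssim\sqrt d\,\ell^2+\rho\operatorname{tr}(H)/m$, which proves (1).

**(II) From LMC to the target.** We use the following result of Durmus et al. (2019, Section 3). If $f$ is strongly convex and $L'$-smooth and $\eta\le1/L'$, then the invariant law $\pi_\eta$ of LMC satisfies $\mathrm{KL}(\pi_\eta\|\pi)\le L'd\eta$. Taking $L'=3L/2$ and applying Pinsker's inequality gives $\mathrm{TV}(\pi_\eta,\pi)\le\varepsilon$.

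The gradient step contracts distances by the factor $1-\eta m/2$, so $\mathbb E_{\pi_\eta}\|\theta-\theta^\star\|^2\le4d/m$. Compare LMC started from $\theta_0$ with LMC started from $\pi_\eta$. The Lipschitz bound of Lemma A.2 gives
$$\mathrm{TV}(\theta_K^{\rm LMC},\pi_\eta)\lesssim\frac{e^{-mK\eta/4}}{\sqrt{mK\eta}}\,(D+\sqrt d)\lesssim\varepsilon.\qquad∎$$

### A.3 Proof of Theorem 3.3(a) and (c) (Gaussian Targets)

Let $s_1,\dots,s_N\in\{\pm1\}^d$ be the rows of the matrix formed by $d$ non-constant columns of a Sylvester–Hadamard matrix. Each coordinate is balanced, and $\frac1N\sum_is_is_i^\top=I$. For $h\in[m,L]$, take
$$f_i(\theta)=\frac h{2N}\|\theta\|^2+\sqrt{\frac hN}\,\langle s_i,\theta\rangle.$$
Assumption 2.1 holds with $H=hI$ and $\Lambda=1$, for every $\rho$.

Put $w=\sqrt h\,\theta$ and $x_k=\eta_kh$, and let $\bar s_k$ be the batch average of the $s_i$. Then
$$w_k=(1-x_k)w_{k-1}-x_k\sqrt N\,\bar s_k+\sqrt{2x_k}Z_k.$$
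So $w_K=bw_0+G+V$, where $b=\prod_k(1-x_k)$ and the three terms are independent. The vector $G$ is an isotropic Gaussian. Each coordinate of $V$ is a Rademacher sum with variance
$$v(h)=\sum_k\frac{Nx_k^2}{B_k}\prod_{j>k}(1-x_j)^2.$$

**Lemma A.3.** *If $\varepsilon_0$ is small enough, every $\varepsilon$-accurate schedule satisfies $v(h)\lesssim\varepsilon/\sqrt d$ for all $h\in[m,L]$, and $T:=\sum_k\eta_k\ge2/m$.*

*Proof.* We first note that a noncentral chi-square variable with noncentrality $\nu$ satisfies
$$\mathbb P(\chi_d^2\le d)-\mathbb P(\chi_d^2(\nu)\le d)\gtrsim\min\{1,\nu/\sqrt d\}.\tag{6}$$
Indeed, $\chi_d^2(\nu)$ has the law of an independent sum $\chi_d^2+Y$, where $Y=\chi^2_{2J}$ and $J$ is Poisson with mean $\nu/2$. The density of $\chi_d^2$ is at least $c/\sqrt d$ on $[d-\sqrt d/2,d]$. The left side of (6) is therefore at least $c\,\mathbb E\min\{Y/\sqrt d,1/2\}$. If $\nu\le1$, then $\mathbb P(Y\ge1/2)\gtrsim\nu$. If $\nu>1$, then $\mathbb EY=\nu$ and $\mathbb EY^2=\nu^2+4\nu$, so the Paley–Zygmund inequality gives $\mathbb P(Y\ge\nu/2)\ge1/20$. This proves (6).

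Start the chain from $\pi$. Then $bw_0+G\sim\mathcal N(0,gI)$ with $g\in[1,2]$, because the map $g\mapsto(1-x)^2g+2x$ preserves $[1,2]$ for $x\in[0,1]$. Also $\mathbb E\|V\|^4\le3d^2v(h)^2$, so $\|V\|^2\ge dv(h)/2$ with probability at least $1/12$. Apply (6) conditionally on $V$ to the event $\{\|w\|^2\le gd\}$. This gives $\varepsilon\gtrsim\min\{1,\sqrt d\,v(h)\}$, which is the first claim.

Now suppose $T<2/m$, and take $h=m$ and $w_0=e_1$. Then $b\ge e^{-4}$. The first coordinates $G_1$ and $V_1$ are symmetric, with variances at most $2$ and $C\varepsilon$. For small $\varepsilon_0$, it follows that
$$\mathbb P(w_{K,1}>0)=\tfrac12+\tfrac12\mathbb P(|G_1+V_1|<b)\ge\tfrac12+c.$$
This contradicts $\varepsilon$-accuracy. ∎

*Proof of (a).* For $h\in[m,L/4]$, let $I_h$ be the set of steps $k$ with
$$\frac1{2h}\le\sum_{j>k}\eta_j<\frac1h.$$
Since $T\ge1/h$ and $\eta_k\le1/L$, we have $\sum_{k\in I_h}x_k\ge1/4$. By Cauchy–Schwarz,
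$$v(h)\ge e^{-4}N\sum_{k\in I_h}\frac{x_k^2}{B_k}\ge\frac{e^{-4}N}{16\sum_{k\in I_h}B_k}.\tag{7}$$
Lemma A.3 shows that the steps in $I_h$ cost $\Omega(N\sqrt d/\varepsilon)$. The sets $I_h$ with $h=2^jm\le L/4$ are disjoint, and there are $\Omega(\ell)$ of them. ∎

*Proof of (c).* Here $B_k=B$ and $\eta_K\le\eta_k\le K\eta_K/k$. The first inequality of (7), with $h=L/4$, gives $B/\eta_K\gtrsim NL\sqrt d/\varepsilon$. Also $2/m\le T\le K\eta_K\log(eK)$, and $T=K\eta_K$ when $p=0$. Multiplying the bounds on $B/\eta_K$ and $K\eta_K$ gives the bound on $\mathsf C=BK$. ∎

### A.4 Proof of Theorem 3.3(b) (Noise-Induced Drift)

**(I) The instance.** We may assume $\rho>0$. Let $h=L/2$ and $H=\operatorname{diag}(m,hI_{d-1})$, and write $H^{1/2}\theta=(u,z)$. Put $r=\gamma/\rho$, so that $r\ge1/\gamma\ge13$. With $\rho'=c\rho$, define
$$f=\frac{u^2+\|z\|^2}2+\phi,\qquad\phi=\rho'r\tanh(u/r)\,\psi(z),\qquad\psi(z)=r^2\big(1-e^{-\|z\|^2/(2r^2)}\big).$$
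In the coordinates $(u,z)$, the second and third derivatives of $\phi$ have operator norms $O(\rho'r)$ and $O(\rho')$. For small $c$, the first two conditions of Assumption 2.1 therefore hold. The minimizer is $\theta^\star=0$.

Take $f_i=f/N+\langle s_i,z\rangle/\sqrt N$, with Hadamard vectors $s_i\in\{\pm1\}^{d-1}$ as above. The information condition then holds with $\Lambda=1$. We use three properties:
$$\partial_u\phi=\rho'\operatorname{sech}^2(u/r)\,\psi(z)\ge0,\qquad\nabla_z\phi=\gamma'(u,z)\,z\ \text{ with }|\gamma'|\le\tfrac12,\qquad\psi(z)\ge\tfrac13\min\{\|z\|^2,r^2\}.$$

Let $\pi_0$ be the standard Gaussian law in $(u,z)$. In these coordinates $f$ is $\frac12$-strongly convex, so the log-Sobolev inequality gives
$$\mathrm{KL}(\pi_0\|\pi)\le\mathbb E_{\pi_0}\|\nabla\phi\|^2\le\rho^2\,\mathbb E_{\pi_0}\big[\|z\|^4/4+u^2\|z\|^2\big]\le2\rho^2d^2.$$
By Pinsker's inequality,
$$\pi(u\le0)\le\tfrac12+\rho d\le\tfrac12+\varepsilon.\tag{8}$$

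Start SGLD at $0$. Then $u_k=G_k-\Delta_k$, where $G_0=\Delta_0=0$ and
$$G_k=(1-\eta_km)G_{k-1}+\sqrt{2\eta_km}\,Z_{k,1},\qquad\Delta_k=(1-\eta_km)\Delta_{k-1}+\eta_km\,\partial_u\phi(u_{k-1},z_{k-1})\ge0.$$
With $x_k=\eta_kh\le1/2$, the stiff coordinates satisfy
$$z_k=\big(1-x_k(1+\gamma_k')\big)z_{k-1}+n_k.$$
Here $\gamma_k'\in[-\frac12,\frac12]$ is predictable. The vectors $n_k$ are centered, mutually independent, and independent of $\mathcal G=\sigma(Z_{1,1},\dots,Z_{K,1})$. Each coordinate of $n_k$ has variance and sub-Gaussian variance proxy $2x_k+Nx_k^2/B_k$.

**(II) A cheap schedule inflates $z$.** Working backward from step $K$, form $M=\lfloor\kappa/2\rfloor$ consecutive blocks, each of total step size in $[1/L,2/L)$. These exist by Lemma A.3, and together they span a time of at most $1/m$.

Call one of the first $M-1$ blocks *cheap* if it uses at most $2\mathsf C/(M-1)$ samples. At least half of them are cheap. In a cheap block, Cauchy–Schwarz gives $\sum_kNx_k^2/B_k\gtrsim N\kappa/\mathsf C$. Let $W$ be the set of steps whose block directly follows a cheap block. Then $\sum_{k\in W}\eta_km\gtrsim1$.

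Fix $k\in W$, and let $a$ be the last index before the preceding cheap block. For $a<j<k$, the products $\Pi_j=\prod_{a<i\le j}(1-x_i(1+\gamma_i'))$ are predictable and lie in $[e^{-6},1]$. Moreover,
$$z_{k-1}/\Pi_{k-1}=z_a+\sum_{a<j<k}n_j/\Pi_j.$$
Let $v'=\sum_{a<j<k}(2x_j+Nx_j^2/B_j)$, so that $v'\gtrsim N\kappa/\mathsf C$.

Condition on $\mathcal G$ and on the history up to step $a$. The right side is then a martingale with second moment at least $\|z_a\|^2+(d-1)v'$. Each coordinate of the sum is sub-Gaussian with proxy $e^{12}v'$, so the fourth moment is $O\big((\|z_a\|^2+(d-1)v')^2\big)$. The Paley–Zygmund inequality gives
$$\mathbb P\big(\psi(z_{k-1})\ge t\mid\mathcal G\big)\ge c,\qquad t:=c\min\{dN\kappa/\mathsf C,\ r^2\}.\tag{9}$$

**(III) Inflation shifts $u$.** Put $\omega_k=\eta_km\prod_{j>k}(1-\eta_jm)$. Then $\sum_k\omega_k\le1$ and $\sum_{k\in W}\omega_k\gtrsim1$. Define
$$Y=\sum_{k\in W}\omega_k\mathbf 1\{|G_{k-1}|\le5,\ \psi(z_{k-1})\ge t\}\in[0,1].$$
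The $G_k$ are centered and jointly Gaussian with variances at most $2$. Since $T\ge2/m$, we also have $\operatorname{Var}G_K\ge1/2$. Conditionally on any value $G_K\in(0,1]$, each $G_{k-1}$ therefore has second moment at most $6$, and $|G_{k-1}|\le5$ with probability at least $1/2$.

Together with (9), this gives $\mathbb E[Y\mid G_K]\ge2c_2$ for an absolute constant $c_2>0$. Hence $\mathbb P(Y\ge c_2\mid G_K)\ge c_2$ whenever $G_K\in(0,1]$.

If $\Delta_K\le1$, then $\Delta_{k-1}\le e^2$ for every $k\in W$. Each step counted by $Y$ then has $|u_{k-1}|\le5+e^2\le r$, and so $\Delta_K\ge0.4\rho'tY$. In all cases, $Y\ge c_2$ thus implies
$$\Delta_K\ge\Delta_\star:=\min\{1,\ 0.4c_2\rho't\}.$$
Since $\Delta_K\ge0$ always holds,
$$\mathbb P(u_K\le0)\ge\tfrac12+\mathbb P(0<G_K\le\Delta_\star,\ Y\ge c_2)\ge\tfrac12+c\Delta_\star.$$
Comparing with (8) gives $\Delta_\star\lesssim\varepsilon$. Now $\rho r^2=\gamma^2/\rho\ge1$, so for small $\varepsilon_0$ this forces $\rho dN\kappa/\mathsf C\lesssim\varepsilon$. ∎

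### A.5 Proof of Theorem 5.1 (Local Assumptions)

**(I) A global surrogate.** Put $w=H^{1/2}(\theta-\theta^\star)$ and normalize $f(\theta^\star)=0$. Let $\chi$ be a fixed smooth function equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Define
$$\tilde f=\tfrac12\|w\|^2+\chi(\|w\|/r)\big(f-\tfrac12\|w\|^2\big),\qquad\tilde\xi_i=\xi_i\mathbf 1\{\|w\|\le2r\}.$$
On $\|w\|\le2r$, the $j$-th derivative of $f-\frac12\|w\|^2$ in $w$ is $O(\rho r^{3-j})$ for $0\le j\le3$. For small $c_1$, the pair $(\tilde f,\tilde\xi)$ therefore satisfies Assumption 2.1 with $C\rho$ in place of $\rho$.

The proofs in Appendices A.1 and A.2 use only that the $\xi_i$ sum to zero and satisfy the information condition. Their error bounds also remain valid when batch sizes increase. So the surrogate chain ends within $O(\varepsilon)$ of $\tilde\pi\propto e^{-\tilde f}$. The batch size floor adds $O(K+\Lambda NK\eta\lambda\operatorname{tr}(H)/r)$ to the cost, which gives the stated bound.

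**(II) The two targets are close.** Let $g\in\{f,\tilde f\}$. Convexity gives $g(w/2)\le g(w)/2$, and hence $\int e^{-g/2}\le2^d\int e^{-g}$. Also $g\ge r^2/4$ outside the ball $\|w\|\le r$. Each target therefore has mass at most $2^de^{-r^2/8}\le\varepsilon$ outside this ball. Since $f=\tilde f$ inside it, $\mathrm{TV}(\pi,\tilde\pi)\le2\varepsilon$.

**(III) The two chains coincide with high probability.** The surrogate chain satisfies
$$w_k=Pw_{k-1}-\eta HE_kw_{k-1}-\eta H^{1/2}\tilde\zeta_k+\sqrt{2\eta}\,H^{1/2}Z_k,\qquad\|E_k\|\le\gamma.$$
Define
$$U_k=P^kw_0+\sum_{j\le k}\sqrt{2\eta}\,P^{k-j}H^{1/2}Z_j-\sum_{j\le k}\eta P^{k-j}H^{1/2}\tilde\zeta_j.$$
The third bound of Lemma A.1 gives $\max_k\|w_k\|\le2\max_k\|U_k\|$.

The first term of $U_k$ has norm at most $r/8$. The second is Gaussian with covariance at most $2I$. With probability at least $1-\varepsilon$, its norm is at most $C\sqrt{d+\lambda}\le r/4$ for all $k$.

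The floor ensures that $a_j\le r/(C_1\lambda\operatorname{tr}H)$. Reveal the sampled indices one at a time. For fixed $k$, the third term is then the endpoint of a martingale whose increments have norm at most $L\max_ja_j\le r/(C_1\lambda)$. Its total conditional variance is at most
$$\sum_{j\le k}\eta a_j\operatorname{tr}\big(H^2P^{2(k-j)}\big)\le\max_ja_j\operatorname{tr}H\le\frac r{C_1\lambda}.$$

We apply Bernstein's inequality in Hilbert space (Pinelis, 1994). If a martingale starts at zero, has increments of norm at most $b$, and has total conditional variance at most $v$, then its norm exceeds $t$ with probability at most $2\exp\big(-t^2/(2v+2bt/3)\big)$. For large $C_1$, a union bound shows that the third term has norm at most $r/8$ for all $k$, with probability at least $1-\varepsilon$.

Thus $\max_k\|w_k\|\le r$ with probability at least $1-2\varepsilon$. On this event the surrogate chain equals SGLD driven by the same randomness. Combining (I)–(III) completes the proof. ∎
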